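# These Go to 1+δ: Near-Global Minimization of Partition-Penalized Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing the number of cells in a recursive dyadic partition gives a denoising problem that can be solved exactly. Once a projection or blur operator enters the data term, iterated denoising is only known to reach a local minimizer, and that minimizer can be very poor. We show that the global problem nevertheless has a polynomial-time approximation scheme. The result covers elliptic operators that smooth by less than one derivative, including the smoothly weighted Radon transform. For a least-squares data term, arbitrary data and arbitrary pixelwise constraints, every $n$-pixel image that cannot be improved by overwriting cells of a partition of size $C_\delta\log n$ is within a factor $1+\delta$ of the global minimum. The order $\log n$ cannot be reduced. For the Poisson likelihood with positive background, every such image satisfies an oracle inequality at all count levels, and we bound its gap to the global minimum. The proof cuts an image along random circles in a way that never increases the expected total energy of the pieces.

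## I. Introduction

In emission tomography and other photon-limited modalities, an intensity $f^\star$ is observed through counts
$$y\sim\mathrm{Poisson}\big(N(Af^\star+b)\big),$$
where $A$ models the instrument, $b$ is a known background and $N$ is the exposure. A well-studied estimator fits a constant on each cell of a *recursive dyadic partition* (RDP) and pays a fixed price per cell [2], [3]. Its risk bounds concern the global minimizer of the penalized likelihood [2]–[4].

For $A=I$, tree pruning finds that minimizer. For general $A$, Harmany, Marcia and Willett [1] alternate gradient steps with pruning, and note that this method, SPIRAL-RDP, can only be guaranteed to reach a local minimizer. The estimator that is analyzed is therefore not the one that is computed. This paper asks how closely the global minimum can be approached in polynomial time.

### A. Problem formulation

An *image* is a function on $\Omega=[0,1]^2$ that is constant on each of $n=4^{\ell-1}$ pixels. *Dyadic squares* come in $\ell$ sizes, from $\Omega$ down to a pixel, and $h_Q$ is the side of $Q$. An RDP is obtained from $\Omega$ by repeatedly splitting a square into four. The squares that were split are *internal*, and the remaining ones are its *cells*.

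Let $\operatorname{pen}(f)$ be the least number of cells in an RDP on whose cells $f$ is constant. Then
$$\operatorname{pen}(f)=1+3\,\#\{Q\text{ dyadic}: f\text{ is not constant on }Q\}.\tag{1}$$

We study two objectives. The first is penalized weighted least squares,
$$\Phi(f)=\|Af-y\|^2+\tau\operatorname{pen}(f)+V(f),\qquad V(f)=\sum_{\text{pixels }x}V_x(f(x)).\tag{2}$$
Here $\|\cdot\|$ is a weighted $L^2$ norm on the data space, $\tau\ge0$, and the functions $V_x:\mathbb R\to[0,\infty]$ are arbitrary. They can impose nonnegativity, an $\ell_0$ penalty, or a finite set of gray levels.

The second is the penalized Poisson likelihood. Put $\Lambda_f=Af+b$, and let the detected events $Y_j$ form a Poisson process of intensity $N\Lambda_{f^\star}$ on a finite measure space $(\mathcal Y,\nu)$. For images with values in $[0,1]$,
$$\Phi(f)=F(f)+\tau\operatorname{pen}(f),\qquad F(f)=N\!\int\!\Lambda_f\,d\nu-\sum_j\log\Lambda_f(Y_j).\tag{3}$$

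### B. Related work

Exact optimization over partitions by dynamic programming requires a data term that adds over cells [5], [6]. For Poisson inverse problems with nonconvex regularizers, recent results give convergence to critical points [7]. Some assumption on $A$ is to be expected, since sparse regression with an unrestricted matrix is hard even to approximate [8].

Under restricted isometry or restricted convexity assumptions, thresholding methods give global guarantees up to constant factors. Examples are model-based compressed sensing [9] and the method of [10], which increases the sparsity by a factor proportional to the restricted condition number. Local optima of certain nonconvex regularizers are statistically accurate under similar assumptions [11]. Adaptive wavelet Galerkin estimators attain near-optimal rates for elliptic inverse problems [12], and adaptive finite element meshes can be instance optimal up to constants [13]. We know of no earlier method that comes within an arbitrarily small fraction of the minimum of (2) for a tomographic operator.

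Several of our tools are borrowed.

- The exchange argument follows the local search schemes for geometric packing and covering in [14], [15].
- Separation by random circles comes from [16], the choice of a smallest disc from [17], and recursive division from [18].
- Localizing a long-range energy by averaging over partitions goes back to work on Coulomb systems [19].
- The link between chordal distance and random caps underlies Stolarsky's invariance principle [20].

In the combinatorial problems of [14], [15], distant pieces do not interact. Here every pair of cells interacts, with terms of both signs, and the sum of these interactions has to be controlled with constant $1+\delta$.

### C. Contributions of the proposed method

We analyze a local search whose moves have $O(\log n)$ cells.

1. Every local minimizer of (2) is within a factor $1+\delta$ of the global minimum (Theorem 1). This holds for all data, all $\tau$ and all $V$, and it gives a polynomial-time approximation scheme.
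2. Every local minimizer of (3) satisfies an oracle inequality. Its gap to the global minimum is a fraction of the oracle risk, and that fraction is small when the fitted intensities are uniformly close to a smooth one (Theorem 2).
3. Fixed points of iterated pruning can be off by a factor of order $\sqrt n/\log n$, and moves with $o(\log n)$ cells give no guarantee at all (Section III-B).

The main new step is the decomposition in Lemma 4. The theorems require ellipticity, so they do not cover the limited-angle geometry simulated in [1].

## II. Algorithm

A *$T$-move* chooses an RDP with at most $T$ cells, selects some of these cells, and overwrites the current image by a constant on each selected cell. The image is unchanged elsewhere. Given an accuracy $\delta>0$, we call $f$ a *$T$-local minimizer* if $\Phi(f)<\infty$ and no $T$-move lowers $\Phi$ by more than $\delta\tau/n$.

> **Algorithm 1 (partition exchange)**
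> 1. Choose $\delta$, $T$ and any image $f$ with $\Phi(f)<\infty$.
> 2. Find the best image $f'$ reachable from $f$ by one $T$-move.
> 3. If $\Phi(f')<\Phi(f)-\delta\tau/n$, set $f\leftarrow f'$ and return to step 2. Otherwise output $f$.

We will take $T=C_\delta\,\ell$. The algorithm is deterministic. Random cuts appear only in its analysis.

## III. Algorithmic details

### A. Computational complexity

An RDP with $T$ cells is described by $O(T)$ bits. Hence there are at most $C^T$ ways to choose the partition of a move, the cells to overwrite, and a set of internal squares on which the result must be constant. Each feasible choice imposes linear equations on at most $T$ new values. By (1) it also gives an upper bound on the new penalty, and this bound is exact for the choice that describes the best move.

Suppose the gray levels range over an interval and $V$ is convex. Then step 2 consists of $C^T$ convex programs in at most $T$ variables, and solving them to accuracy of order $\delta\tau/n$ is enough. For a fixed finite set of gray levels one enumerates the values instead. With $T=C_\delta\ell$, there are $n^{O(C_\delta)}$ subproblems. The number of iterations is bounded after each theorem.

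### B. Why weaker notions of local optimality fail

*Iterated pruning.* Let $A=R$ be the Radon transform, let $h=n^{-1/2}$, and let $v$ be a $\pm\frac12$ checkerboard on one dyadic $2\times2$ block of pixels. Take $y=R(\frac12+v)$, and let $f$ be the best constant image.

Since $v$ has mean zero, $R^*Rv=v*|x|^{-1}$ is $O(h^3/(h+r)^2)$ at distance $r$ from the block. So $f=\frac12+O(h^2)$, and the gradient of the data term at $f$ has $L^2(\Omega)$ norm $O(h^2)$. A denoising step of length at most one therefore gains $O(h^4)$, while any split costs $3\tau$. Thus $f$ is a fixed point for $\tau=Ch^4$. But $\Phi(f)\ge ch^3$ for large $n$, while $\Phi(\frac12+v)\le3\ell\tau$. The ratio is at least $c\sqrt n/\ell$.

*Small moves.* If $T<3\ell-2$, no cell of a move is a single pixel. Choose an image $v$ with $Av\ne0$ orthogonal to $Ag$ for all $g$ that are constant on dyadic $2\times2$ blocks. Let $f$ be a constant with $f+v\ge0$, and put $y=A(f+v)$. Then $f$ is a $T$-local minimizer for every $\tau$, and $\Phi(f)/\Phi(f+v)\to\infty$ as $\tau\to0$.

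### C. Proof of near-global optimality

Fix $a\in(0,1)$ and an open disc $U\supset\Omega$. Write
$$\|u\|_{-a}^2=\iint\frac{u(x)u(x')}{|x-x'|^{2-2a}}\,dx\,dx'=c_a\int|\hat u(\xi)|^2|\xi|^{-2a}\,d\xi .$$
We make two assumptions.

- **(A1)** There is a symmetric kernel $K$ such that, for bounded $u$ supported in $U$,
$$\|Au\|^2=\iint K(x,x')u(x)u(x')\,dx\,dx'\ge c_0\|u\|_{-a}^2,\qquad c_0>0 .$$
- **(A2)** On $U\times U$, $\ |\partial_s^p\partial_z^q K(s+\tfrac z2,s-\tfrac z2)|\le C|z|^{2a-2-|q|}$ for $|p|\le6$ and $|q|\le2$.

Section IV verifies these for tomography, where $a=\frac12$. In this subsection, constants depend only on $a$, $U$ and the constants in (A1)–(A2). We prove four lemmas and then the theorem.

**Lemma 1.** *For bounded $u$ supported in $\Omega$, $\|Au\|\le C\|u\|_{-a}$. Moreover, there is $\alpha\in(0,1]$ such that $K(x,x')|x-x'|^\alpha$ is a positive semidefinite kernel on $\Omega$.*

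*Proof.* Take a smooth $\chi$ supported in $U$ and equal to one on $\Omega$. By (A1), the kernel
$$\tilde K(x,x')=\chi(x)\chi(x')\big(K(x,x')-c_0|x-x'|^{2a-2}\big)$$
is positive semidefinite. It has compact support and satisfies (A2).

For complex $\zeta$ with $|\zeta|\le\min(a,1-a)$, let $H_\zeta$ be the Fourier transform of $\tilde K(s+\frac z2,s-\frac z2)|z|^\zeta$ in $(s,z)$. Put $\sigma=2a+\operatorname{Re}\zeta\in[a,1+a]$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. By integration by parts, a smooth dyadic shell $|z|\approx r$ contributes at most $C\langle\vartheta\rangle^{-6}r^\sigma\min(1,(r|\xi|)^{-2})$ to $|H_\zeta(\vartheta,\xi)|$. Summing over $r\le C$ gives
$$|H_\zeta(\vartheta,\xi)|\le C\langle\vartheta\rangle^{-6}\langle\xi\rangle^{-\sigma}.$$

As a form in $\hat u$, the kernel $\tilde K|x-x'|^\zeta$ becomes a constant multiple of $H_\zeta(\xi'-\xi,-\frac{\xi+\xi'}2)$. Define
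$$M_\zeta(\xi,\xi')=(\langle\xi\rangle\langle\xi'\rangle)^{a+\zeta/2}\,H_\zeta\big(\xi'-\xi,-\tfrac{\xi+\xi'}2\big).$$
This is holomorphic in $\zeta$, and Peetre's inequality gives $|M_\zeta|\le C\langle\xi-\xi'\rangle^{-4}$. So $M_0$ is bounded on $L^2$, which proves the first claim.

For small $\alpha>0$, Cauchy's estimate gives $|M_\alpha-M_0|\le C\alpha\langle\xi-\xi'\rangle^{-4}$. Since $M_0\succeq0$, it follows that $M_\alpha\succeq-C\alpha I$. Therefore
$$\iint K\,|x-x'|^\alpha\, u(x)u(x')\ge\big(c_0\,c_{a+\alpha/2}-C\alpha\big)\int|\hat u|^2|\xi|^{-2a-\alpha},$$
which is nonnegative for small $\alpha$. ∎

If $u$ has the constant value $u_Q$ on a square $Q$, write $e_Q=h_Q^{2+2a}u_Q^2$. By scaling, $\|A(u1_Q)\|^2\le Ce_Q$. The next estimates are standard (see [21] for inverse inequalities of this type). We prove them because neighbouring cells may have very different sizes.

**Lemma 2.** *Let $P$ be any RDP.*

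*(a) If $u$ is constant on each cell, then $\sum_{Q\in P}e_Q\le C\|Au\|^2$.*

*(b) If $v$ is bounded and has mean zero on each cell, then $\|Av\|^2\le C\sum_{Q\in P}h_Q^{2a}\int_Qv^2$.*

*Proof.* Up to a constant, $\|\cdot\|_{-a}$ is dual to the seminorm given by $[\varphi]^2=\iint|\varphi(x)-\varphi(x')|^2|x-x'|^{-2-2a}$.

(a) Let $\varphi_Q$ be a fixed nonnegative smooth bump rescaled to $Q$, and put $\varphi=\sum h_Q^{2a}u_Q\varphi_Q$. At most two terms contribute to $\varphi(x)-\varphi(x')$, so
$$[\varphi]^2\le2\sum h_Q^{4a}u_Q^2[\varphi_Q]^2=C\sum e_Q .$$
Also $\int u\varphi=c\sum e_Q$. Duality and (A1) give the claim.

(b) Subtract from a test function $\varphi$ its mean on each cell. The squared $L^2(Q)$ norm of the remainder is at most $Ch_Q^{2a}$ times the contribution of $Q\times Q$ to $[\varphi]^2$. Now apply Cauchy–Schwarz and Lemma 1. ∎

Fix $\alpha$ from Lemma 1 and put $\beta=\alpha/2$. From now on, two sets *meet* if their intersection has positive area. For a family $\mathcal T$ of dyadic squares and a measurable $S\subset\Omega$, let $m(S)$ be the number of members of $\mathcal T$ that meet $S$.

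**Lemma 3.** *If $m=m(S)\ge C\ell$, there is a random partition $S=S_+\cup S_-$ with the following properties, where $m_\pm=m(S_\pm)$.*

*(i) For bounded $u$, $\ \mathbb E\big[\|A(u1_{S_+})\|^2+\|A(u1_{S_-})\|^2\big]\le\|A(u1_S)\|^2$.*

*(ii) $\mathbb E[m_++m_--m]\le C\ell^\beta m^{1-\beta}$.*

*(iii) With probability at least $c$, both $m_+$ and $m_-$ are at most $\frac{199}{200}m$.*

*(iv) Any given pixel meets both parts with probability at most $Cm^{-\beta}$.*

*Proof.* For each of the $m$ squares $Q$ meeting $S$, mark a density point of $Q\cap S$, choosing the marks distinct. Let $B(z,r)$ be a smallest closed disc containing at least $m/100$ marks. The disc $B(z,2r)$ is covered by 36 discs of radius $r/2$, so it contains fewer than $m/2$ marks.

Project the plane onto a sphere of diameter one by
$$x\mapsto\frac{(r(x-z),\,|x-z|^2)}{r^2+|x-z|^2}.$$
The images of $x$ and $x'$ are at distance
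$$\rho(x,x')=\frac{r\,|x-x'|}{\sqrt{(r^2+|x-z|^2)(r^2+|x'-z|^2)}}\le1 .$$
Consider a plane with uniformly random normal, whose offset from the centre of the sphere is uniform in $[-\frac12,\frac12]$. It separates these two images with probability $\rho/2$.

Draw $J\ge1$ from the Sibuya law, defined by $\mathbb E\,s^J=1-(1-s)^\alpha$, and draw $J$ independent planes. Give each point the product of the signs of the sides on which it lies. Let $S_\pm$ be the points of $S$ with sign $\pm$. Two points get opposite signs with probability
$$\tfrac12\,\mathbb E\big[1-(1-\rho)^J\big]=\tfrac12\rho^\alpha .$$

(i) The right side of (i) minus the left side equals
$$\tfrac12\iint_{S\times S}K\rho^\alpha\,u(x)u(x')=\tfrac{r^\alpha}2\iint K\,|x-x'|^\alpha\,\tilde u(x)\tilde u(x'),$$
where $\tilde u=u1_S\,(r^2+|x-z|^2)^{-\alpha/2}$. This is nonnegative by Lemma 1.

(ii) The quantity $m_++m_--m$ counts the squares that meet both parts. Let $d_Q$ be the $\rho$-diameter of $Q$. One plane hits the image of $Q$ with probability at most $d_Q$, so some plane does so with probability at most $d_Q^\alpha$. We have
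$$d_Q\le\min\Big(1,\ \frac{\sqrt2\,h_Q\,r}{r^2+\operatorname{dist}(z,Q)^2}\Big).$$
Hence $\sum d_Q^2\le C$ over the squares of any one size. Hölder's inequality then gives $\sum d_Q^\alpha\le(C\ell)^\beta m^{1-\beta}$ over the $m$ squares.

(iii) With probability at least $c$, we have $J=1$ and the plane separates the image of $B(z,r)$ from that of the exterior of $B(z,2r)$. Then $m_\pm\ge m/100$. By (ii) and Markov's inequality, the event $m_++m_-> m+m/200$ has probability at most $c/2$ when $m/\ell$ is large. Outside that event the claimed bounds follow.

(iv) The disc $B(z,r)$ touches at most $C(\ell+r^2n)$ dyadic squares, so $r^2\ge cm/n$. For a pixel this gives $d_Q\le Cm^{-1/2}$. ∎

Property (i) has no error term, so the cut can be repeated any number of times.

**Lemma 4 (decomposition).** *There is $C_0$ such that the following holds for $\delta\in(0,1]$ and $T\ge C_0\delta^{-4/\alpha}\ell$. Let $f,g$ be images, $u=g-f$ and $k=\operatorname{pen}(f)+\operatorname{pen}(g)$. The pixels can be grouped into disjoint regions $G_i$ so that, with $u_i=u1_{G_i}$ and for every $\lambda\in(0,1]$:*

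*(a) each $f+\lambda u_i$ is reachable from $f$ by a $T$-move;*

*(b) $\sum_i\|Au_i\|^2\le(1+\delta)\|Au\|^2$;*

*(c) $\sum_i[\operatorname{pen}(f+\lambda u_i)-\operatorname{pen}(f)]\le\operatorname{pen}(f+\lambda u)-\operatorname{pen}(f)+\delta k$;*

*(d) $\sum_i\operatorname{pen}(u_i)\le24k$.*

*Proof.* We may assume $u\neq0$. Put $t=T/3$ and $\varepsilon=(\ell/t)^\beta$.

*Step 1: equalizing the cell energies.* The common refinement $P$ of the coarsest partitions of $f$ and $g$ has at most $k$ cells. Put $\bar e=k^{-1}\sum_{Q\in P}e_Q$. By Lemma 2(a), $k\bar e\le C\|Au\|^2$.

Split cells until each one is a pixel or has $e_Q\le\bar e$. A split divides $e_Q$ by at least four, so a cell of $P$ produces at most $\max(1,4e_Q/\bar e)$ cells. The resulting partition $P'$ has at most $5k$ cells, and $\sum_{Q\in P'}e_Q\le k\bar e$. Let $\mathcal T$ consist of its cells and internal squares. Then $\#\mathcal T\le7k$.

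*Step 2: recursive cutting.* Start with the single piece $\Omega$. While some piece has $m(S)>t$, cut one such piece by Lemma 3. For the pieces present after $j$ steps, define
$$X_j=\sum_Sm(S),\qquad Z_j=\sum_S\big(m(S)^{1-\beta}-(\kappa t)^{1-\beta}\big)_+ ,$$
where $\kappa$ is a small constant. Both sequences stay constant once the process stops.

Consider a step applied to a piece of size $m$. Since $m_\pm\le m\le m_++m_-$, we always have $m_+^{1-\beta}+m_-^{1-\beta}\ge m^{1-\beta}$. On the event in Lemma 3(iii), this improves by a factor $1+c$. So the expected increase of $Z$ is at least
$$c\,m^{1-\beta}-(\kappa t)^{1-\beta}\ge c'm^{1-\beta}.$$
Compare this with Lemma 3(ii), and use $Z_j\le(\kappa t)^{-\beta}X_j$:
$$\mathbb EX_j-X_0\le C\ell^\beta\,\mathbb EZ_j\le C\varepsilon\,\mathbb EX_j .$$
For large $C_0$ this gives $\mathbb EX_j\le(1+C\varepsilon)X_0$. Thus $\mathbb EZ_j$ is bounded, and the expected number of steps is finite.

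Let $S_i$ be the final pieces and put $\Delta=\sum_im(S_i)-\#\mathcal T$. By monotone convergence, Lemma 3(i) and Fatou's lemma,
$$\mathbb E\Delta\le C\varepsilon k,\qquad \mathbb E\sum_i\|A(u1_{S_i})\|^2\le\|Au\|^2 .\tag{4}$$

*Step 3: the energy of the cut cells.* Call a cell of $P'$ *cut* if it meets more than one final piece. There are at most $\Delta$ cut cells, and those that are not pixels have $e_Q\le\bar e$.

For a pixel, follow the piece containing it for as long as the pixel is uncut. The size of this piece never increases. By Lemma 3(iii), the expected number of steps applied to it while its size lies in $(2^jt,2^{j+1}t]$ is at most $C$. By Lemma 3(iv), the pixel is cut with probability at most $C\sum_{j\ge0}(2^jt)^{-\beta}\le C\varepsilon$. Therefore
$$\mathbb E\sum_{Q\text{ cut}}e_Q\le C\varepsilon k\bar e\le C\varepsilon\|Au\|^2 .\tag{5}$$

*Step 4: rounding.* Given the pieces, assign each cell $Q\in P'$ independently to region $G_i$ with probability $\pi_{Qi}=|Q\cap S_i|/|Q|$. The conditional mean of $u_i$ is $\bar u_i=\sum_Q\pi_{Qi}u_Q1_Q$. By independence,
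$$\mathbb E\Big[\sum_i\|A(u_i-\bar u_i)\|^2\,\Big|\,\text{pieces}\Big]=\sum_{Q,i}\pi_{Qi}(1-\pi_{Qi})\|A(u1_Q)\|^2\le C\sum_{Q\text{ cut}}e_Q .$$
The function $\bar u_i-u1_{S_i}$ has mean zero on every cell, and its squared $L^2(Q)$ norm is $\pi_{Qi}(1-\pi_{Qi})u_Q^2|Q|$. Lemma 2(b) gives
$$\sum_i\|A(\bar u_i-u1_{S_i})\|^2\le C\sum_{Q\text{ cut}}e_Q .$$
Combining these bounds with (4), (5) and Minkowski's inequality,
$$\mathbb E\Big[\frac{\sum_i\|Au_i\|^2}{\|Au\|^2}+\frac{\Delta}{\sqrt\varepsilon\,k}\Big]\le1+C\sqrt\varepsilon .$$
Fix an outcome at which the bracket is at most this bound, and discard empty regions. For large $C_0$, (b) holds and $\Delta\le\delta k/6$.

*Step 5: counting.* A square of $\mathcal T$ that meets $G_i$ also meets $S_i$. Split exactly those internal squares that meet $G_i$. This gives an RDP with at most $3m(S_i)\le T$ cells, among them every cell of $P'$ inside $G_i$. This proves (a). It also proves (d), because $\sum_im(S_i)\le8k$.

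For (c), let $I_Q(f)$ be the indicator that $f$ is not constant on $Q$. For the images under consideration it vanishes unless $Q$ is an internal square of $P'$. Let $n_Q$ be the number of regions meeting such a square. We claim that
$$\sum_i[I_Q(f+\lambda u_i)-I_Q(f)]\le I_Q(f+\lambda u)-I_Q(f)+2(n_Q-1).$$
If $n_Q=1$, this is an equality. If $n_Q\ge2$, the left side is at most $n_Q-I_Q(f)$, and $n_Q\le2(n_Q-1)$. Now sum over $Q$, using (1) and $\sum_Q(n_Q-1)\le\Delta$. ∎

**Theorem 1.** *Assume (A1)–(A2), and let $\delta\in(0,\frac18]$ and $T\ge C_0\delta^{-4/\alpha}\ell$. For every $y$, $\tau$ and $V$, every $T$-local minimizer $f$ of (2), and every image $g$,*
$$\Phi(f)-\Phi(g)\le\delta\|A(f-g)\|^2+2\delta\tau\big(\operatorname{pen}(f)+\operatorname{pen}(g)\big).$$
*In particular, $\Phi(f)\le(1+8\delta)\inf\Phi$.*

*Proof.* Assume $\Phi(g)<\infty$ and apply Lemma 4 with $\lambda=1$. Over the moves $f+u_i$, the changes in $V$ add up to $V(g)-V(f)$, and the linear terms $2\langle Af-y,Au_i\rangle$ add up to $2\langle Af-y,Au\rangle$. By (b) and (c),
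$$\sum_i[\Phi(f+u_i)-\Phi(f)]\le\Phi(g)-\Phi(f)+\delta\|Au\|^2+\delta\tau k .\tag{6}$$
There are at most $n$ terms on the left, and by (a) each is at least $-\delta\tau/n$. This gives the first claim.

Since $\|Au\|^2\le2\|Af-y\|^2+2\|Ag-y\|^2$, we get $\Phi(f)-\Phi(g)\le2\delta(\Phi(f)+\Phi(g))$. This gives the second claim. ∎

Inequality (6) holds at every iterate. It shows that while $\Phi(f)>(1+16\delta)\inf\Phi$, the best move multiplies $\Phi$ by at most $1-c\delta/n$. For $\tau>0$ we have $\Phi\ge\tau$, so Algorithm 1 reaches this accuracy from any start $f^0$ within $O\big(n\delta^{-1}\log(\Phi(f^0)/\tau)\big)$ iterations. With Section III-A, this is a polynomial-time approximation scheme.

### D. The Poisson likelihood

Let $f^\star$ be an image with values in $[0,1]$, and write $\Lambda^\star=\Lambda_{f^\star}$. We assume (A1)–(A2) for the norm of $L^2(w\,d\nu)$, for some weight $w$. The weight is used only in the analysis. We add one more assumption.

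- **(A3)** $A$ preserves nonnegativity, $\|Av\|_\infty\le B\|v\|_\infty$ and $\nu(\mathcal Y)\le B$. Both $b$ and $w$ take values in $[1/B,B]$.

In this subsection, constants other than $C_0$ and $\alpha$ depend only on $B$. Define
$$\mathrm{KL}(f)=\int\Big(\Lambda^\star\log\frac{\Lambda^\star}{\Lambda_f}-\Lambda^\star+\Lambda_f\Big)d\nu,\qquad \mathcal R(f)=N\,\mathrm{KL}(f)+\tau\operatorname{pen}(f).$$
The *oracle risk* is $\mathcal R^\star=\min_f\mathcal R(f)$. By (A3), $\mathrm{KL}(f)$ is comparable to $\|A(f-f^\star)\|^2$.

**Lemma 5.** *Let $N\ge3$ and $L=\log N$. With probability at least $1-1/N$, all images $f$ with values in $[0,1]$ and all images $v$ with values in $[-1,1]$ satisfy*
$$|F(f)-F(f^\star)-N\,\mathrm{KL}(f)|\le\tfrac12N\,\mathrm{KL}(f)+CL\operatorname{pen}(f),\tag{7}$$
$$\Big|\sum_j(wAv)^2(Y_j)-N\!\int\!(wAv)^2\Lambda^\star d\nu\Big|\le C\big(\|Av\|_\infty+\tfrac1N\big)\big(N\|Av\|^2+L\operatorname{pen}(v)\big).\tag{8}$$

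*Proof.* We use Bernstein's inequality for Poisson processes [22]. For bounded $\varphi$, with probability at least $1-2e^{-x}$,
$$\Big|\sum_j\varphi(Y_j)-N\!\int\!\varphi\Lambda^\star d\nu\Big|\le\Big(2xN\!\int\!\varphi^2\Lambda^\star d\nu\Big)^{1/2}+\tfrac x3\|\varphi\|_\infty .$$
There are at most $(CN^2)^k$ images with penalty $k$ and values on a grid of mesh $N^{-2}$. Take $x=CkL$ and apply a union bound over these images and over $k$.

For (7), use $\varphi=\log(\Lambda_f/\Lambda^\star)$, which is bounded and satisfies $\int\varphi^2\Lambda^\star\le C\,\mathrm{KL}(f)$. For (8), use $\varphi=(wAv)^2$, which satisfies $\int\varphi^2\Lambda^\star\le C\|Av\|_\infty^2\|Av\|^2$.

We may also assume that there are at most $CN$ events. Rounding an image to the grid then changes the left sides by $O(1/N)$ and does not increase its penalty. This extends the bounds to all images. ∎

The departure of $F$ from a quadratic is measured by
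$$\eta=\|w\Lambda^\star-1\|_\infty+\omega\big(\sqrt{\mathcal R^\star/N}\big)+\frac1N,$$
where $\omega(s)$ is the supremum of $\|Av\|_\infty$ over images $v$ with $\|v\|_\infty\le1$ and $\|Av\|\le s$. Scaling $v$ shows that $\omega(Cs)\le C\omega(s)$ for $C\ge1$.

**Theorem 2.** *Assume (A1)–(A3). There are $C_1$ and $\delta_1>0$, depending only on $B$, with the following property. Let $N\ge3$, $\tau\ge C_1\log N$, $\delta\le\delta_1$ and $T\ge C_0\delta^{-4/\alpha}\ell$. With probability at least $1-1/N$, every $T$-local minimizer $f$ of (3) satisfies*

*(i) $\mathcal R(f)\le C_1\mathcal R^\star$, and*

*(ii) $\Phi(f)-\min\Phi\le C_1(\delta+\eta)\,\mathcal R^\star$.*

*Proof.* Work on the event of Lemma 5. If $f+v$ has values in $[0,1]$, the Taylor remainder of $F$ at $f$ is
$$D(v)=F(f+v)-F(f)-\langle\nabla F(f),v\rangle=\sum_j\Big[\frac{Av}{\Lambda_f}-\log\Big(1+\frac{Av}{\Lambda_f}\Big)\Big](Y_j).$$
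By (A3), $1+Av/\Lambda_f$ lies in a fixed compact subset of $(0,\infty)$. So (8) gives
$$D(v)\le C\big(N\|Av\|^2+L\operatorname{pen}(v)\big).\tag{9}$$
For any feasible $g$, the moves $f+\lambda u_i$ of Lemma 4 are feasible. Summing their local optimality inequalities and using Lemma 4(c),
$$0\le\lambda\langle\nabla F(f),u\rangle+\sum_iD(\lambda u_i)+\tau\big[\operatorname{pen}(f+\lambda u)-\operatorname{pen}(f)\big]+2\delta\tau k .\tag{10}$$

(i) Let $g$ minimize $\mathcal R$, and put $E=N\,\mathrm{KL}(f)$. By convexity and (7),
$$\langle\nabla F(f),u\rangle\le F(g)-F(f)\le-\tfrac12E+C\mathcal R^\star+CLk .$$
By (9) and Lemma 4(b),(d),
$$\sum_iD(\lambda u_i)\le C\lambda^2(E+\mathcal R^\star)+CLk .$$
With $\kappa=2\delta+CL/\tau$, inequality (10) becomes
$$\big(\tfrac\lambda2-C\lambda^2\big)E+\tau\big[\operatorname{pen}(f)-\operatorname{pen}(f+\lambda u)\big]\le C\mathcal R^\star+\kappa\tau\operatorname{pen}(f).$$
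We use this twice. Taking $\lambda=1$, with $\kappa\le\frac12$, gives
$$\tau\operatorname{pen}(f)\le C(E+\mathcal R^\star).$$
Taking $\lambda$ to be a small constant, and using $\operatorname{pen}(f+\lambda u)\le k$, gives
$$E\le C\mathcal R^\star+C\kappa\tau\operatorname{pen}(f).$$
Choose $\delta_1$ and $C_1$ so that $\kappa$ is small. The two bounds then imply $\mathcal R(f)\le C\mathcal R^\star$.

(ii) Let $g$ be a global minimizer of $\Phi$, which exists by lower semicontinuity. Part (i) applies to both $f$ and $g$, so
$$N\|Au\|^2+\tau k\le C\mathcal R^\star .$$
By this bound, part (i) and Lemma 4(b), each of $v=u$, $v=u_i$ and $v=f-f^\star$ has $\|Av\|^2\le C\mathcal R^\star/N$. Hence $\|Av\|_\infty\le C\eta$ for each of them. In particular $w\Lambda_f=1+O(\eta)$.

For $v=u$ and $v=u_i$, each term of $D(v)$ therefore equals $\frac12(wAv)^2(Y_j)(1+O(\eta))$. By (8),
$$\big|D(v)-\tfrac N2\|Av\|^2\big|\le C\eta\big(N\|Av\|^2+L\operatorname{pen}(v)\big).$$
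Finally, (10) with $\lambda=1$ reads
$$\Phi(f)-\Phi(g)\le\sum_iD(u_i)-D(u)+2\delta\tau k .$$
By Lemma 4(b),(d), the right side is at most $C(\delta+\eta)\mathcal R^\star$. ∎

On the same event, $\Phi$ varies by $O(N+\tau n)$ over the feasible set. Each iteration of Algorithm 1 gains at least $\delta\tau/n$, so it stops after polynomially many iterations.

## IV. Imaging examples

### A. Emission tomography

Let $\mathcal Y$ be the set of lines meeting $U$, with measure $d\theta\,ds$. For a weight $W$ on lines, polar coordinates give
$$\int W\,(Ru)^2\,d\nu=\iint\frac{W(\text{line through }x,x')}{|x-x'|}\,u(x)u(x')\,dx\,dx' .$$
If $W$ is smooth and bounded below, (A1)–(A2) hold with $a=\frac12$. Theorem 1 therefore covers weighted least squares for the attenuated model $A=e^{-R\mu}R$, whenever the combined weight is smooth. This includes binary tomography.

For $W\equiv1$, the kernel $K|x-x'|$ is constant. One may then take $\alpha=1$, and each cut is a single circle.

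For Theorem 2(i), choose $w=e^{2R\mu}$. Then $W\equiv1$, so any bounded attenuation map is allowed. The oracle inequality also controls the error in the image itself.

**Corollary.** *In this setting, suppose that for each dyadic $h$ the image $f^\star$ is nonconstant on at most $M/h$ squares of side $h$, where $M\ge1$. Under the conditions of Theorem 2, with probability at least $1-1/N$, every $T$-local minimizer satisfies*
$$\|f-f^\star\|_{L^2(\Omega)}^2\le CM(\tau/N)^{1/3}.$$

*Proof.* We may assume $\tau\le N$. Take a dyadic $h\approx(\tau/N)^{1/3}$, and let $g$ be the average of $f^\star$ over squares of side $h$. If $h$ is below the pixel size, take $g=f^\star$.

Then $\operatorname{pen}(g)\le CM/h$ and $\|g-f^\star\|_{L^2}^2\le Mh$. Lemma 2(b) gives $\|A(g-f^\star)\|^2\le CMh^2$. So $\mathcal R^\star\le CMNh^2$, and Theorem 2(i) yields
$$\operatorname{pen}(f)\le CM/h,\qquad\|A(f-g)\|^2\le CMh^2 .$$
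Consider the common refinement of the partitions of $f$ and $g$. Its cells of side at most $h$ contribute at most $(CM/h)h^2$ to $\|f-g\|_{L^2}^2$. The larger cells contribute at most $h^{-1}\sum e_Q\le CMh$, by Lemma 2(a). ∎

For Theorem 2(ii), note that a line crosses $O(\sqrt n)$ pixels. Cauchy–Schwarz and Lemma 2(a) then give $\omega(s)\le C\sqrt n\,s$. Suppose that the attenuation is smooth and that $\Lambda^\star$ is uniformly close to a fixed smooth function $1/w$. Then $\eta$ is small once $n\mathcal R^\star\ll N$. For the images of the corollary, with $\tau$ of order $\log N$, it suffices that $N\gg Mn^{3/2}\log N$.

### B. Deblurring

Let $A$ be convolution with a nonnegative, compactly supported kernel whose Fourier transform is a nowhere vanishing elliptic symbol of order $-a$, with $0<a<1$. Let $\mathcal Y$ be a box containing the blurred support of $U$, and let $b$ be continuous and positive.

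For smooth positive $w$, the operator $A^*wA$ is pseudodifferential of order $-2a$. Thus (A2) is the standard estimate on the derivatives of its kernel [23, Ch. VI], and (A1) follows from Plancherel's theorem.

Here $A$ maps images bounded by one into a fixed compact subset of $C(\mathcal Y)$. So $\omega(s)\to0$ as $s\to0$, uniformly in $n$. Also, for any accuracy, finitely many smooth weights suffice to approximate every possible $1/\Lambda^\star$. Finally, Lemma 2(b) gives $\mathcal R^\star/N\le C\min_h(h^{2a}+\tau h^{-2}/N)$.

Consequently, for each $\delta$ there is $C_\delta$ with the following property. If $\tau\ge C_1\log N$, $N/\tau\ge C_\delta$ and $T\ge C_\delta\ell$, then with probability at least $1-1/N$ every $T$-local minimizer satisfies
$$\Phi(f)-\min\Phi\le\delta\,\mathcal R^\star .$$
This holds at every resolution and for every $f^\star$ with values in $[0,1]$.

## V. Conclusion

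For full-angle tomography and other elliptic operators that smooth by less than one derivative, the partition penalty creates no bad local minima once moves may involve $O(\log n)$ cells. The least-squares objective can be minimized to within any fixed relative error in polynomial time. The Poisson objective can be minimized well enough to retain an oracle inequality at every count level.

The results have limits. The degree of the polynomial grows with $1/\delta$, and we make no claim of practical speed. For the Radon transform at low counts, the Poisson guarantee is a constant factor rather than $1+\delta$. Limited-angle operators violate (A1), and blurs of order $a\ge1$ and zero background are also excluded. Whether an approximation scheme exists in these cases remains open.
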